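# A Short Proof that Corner Selection for Interval Taylor is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract:** An interval Taylor form expanded at a corner of a box gives an affine lower bound of a function. Araya, Trombettoni and Neveu measured the quality of a corner by the mean value of this bound, with the interval gradient evaluated on the whole box. They proved that optimizing this criterion is NP-hard for rational polynomials on $[0,1]^n$. Their reduction builds cubic polynomials from a balanced version of `3SAT`, so that the gradient contributes the same amount at every corner.

This note gives a simpler proof. For the sum of the products $x_ix_j$ over the edges of a graph, the criterion at a corner is minus half the size of the cut defined by that corner. The result follows at once from the NP-completeness of `MAX-CUT`. It holds for minimization and for maximization, already for quadratic polynomials with coefficients $\pm1$.

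**Key-words:** intervals, Taylor, corner selection, NP-hardness, maximum cut

## 1 Motivation

Interval solvers often replace a non-convex constraint $f(x)\le 0$ by a linear one. A first-order interval Taylor form provides such a constraint when its expansion point is a corner of the current box. This idea appears in Neumaier's book [8] and in the work of Lin and Stadtherr [6]. Araya, Trombettoni and Neveu built the `X-Newton` contractor on it [1], and Hladík and Horáček later discussed other expansion points [5].

A box has $2^n$ corners, so one would like to select the best one quickly. The criterion proposed in [1] is the sum of two parts: the value of $f$ at the corner, and a term that depends on the interval gradient. The main theorem of [1] (Proposition 1 there) states that optimizing this sum is NP-hard.

Its proof, the only one we know, has three steps. First, `3SAT` is encoded by a cubic polynomial, which shows that the first part is hard to optimize. Second, `3SAT` is argued to remain NP-complete when each variable has as many positive as negative occurrences. Third, this balance is shown to make the interval derivatives symmetric, so that the second part is constant.

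### Contributions

We replace these three steps by one identity. There is no need to make the gradient term constant: for a sum of products $x_ix_j$, it is precisely the linear term that turns $f$ into a cut function. The proof uses no auxiliary lemma, no balanced variant of the source problem and no additional variable. It also lowers the degree of the hard instances from three to two.

Writing a cut as a quadratic function of 0–1 variables is classical and goes back at least to Hammer [4]. The closest use of this device that we know concerns the convex envelope of a bilinear function. Luedtke, Namazifar and Linderoth [7] and Boland et al. [2, Lemma 1] relate the value of this envelope at the middle of the cube to a maximum cut. The proof in [2] uses the same edge count as ours, with the half-degrees of the vertices as dual multipliers. Our contribution is to observe that the corner criterion produces these half-degrees by itself, and to derive the theorem of [1] from this fact.

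Section 2 defines the problem. Section 3 contains the proof and a few remarks on the instances it builds.

## 2 Background

### Intervals

An **interval** $[a]=[\underline a,\overline a]$ is the set of reals between $\underline a$ and $\overline a$. The **natural extension** $[g]_N$ of an expression $g$ evaluates it with interval operations. The proof needs only two of them:

$$[a]+[b]=[\underline a+\underline b,\ \overline a+\overline b],\qquad -[a]=[-\overline a,\ -\underline a].$$

Throughout, $f$ is a polynomial in $n$ variables with rational coefficients, the box is $[x]=[0,1]^n$, and a **corner** is a point $c\in\{0,1\}^n$. The interval partial derivatives of $f$ are

$$[a_i]=\left[\frac{\partial f}{\partial x_i}\right]_N([x]),\qquad i=1,\dots,n.$$

### The corner selection criterion

By the mean value theorem, every corner $c$ gives an affine function that lies below $f$ on the box:

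$$f(c)+\sum_{i:\,c_i=0}\underline{a_i}\,x_i+\sum_{i:\,c_i=1}\overline{a_i}\,(x_i-1)\ \le\ f(x).$$

The criterion of [1] is the mean value of the left-hand side over the box, which is its value at $(\frac12,\dots,\frac12)$.

**Definition 1 (Corner criterion)** *The criterion of $f$ at a corner $c$ is*

$$\Phi_f(c)=f(c)+\frac12\sum_{i=1}^n a_i^c,\qquad\text{where}\quad a_i^c=\begin{cases}\ \ \underline{a_i}&\text{if } c_i=0,\\ -\overline{a_i}&\text{if } c_i=1.\end{cases}\tag{1}$$

This is the objective of Expression (4) in [1], with all the widths $d_i$ equal to 1. Proposition 1 of [1] is stated for the minimum of $\Phi_f$, while the tightest relaxation corresponds to its maximum. We treat both.

**Example.** For $f=x_1x_2$ we have $[a_1]=[a_2]=[0,1]$, and the four corners give:

| corner $c$ | affine lower bound | $\Phi_f(c)$ |
|---|---|---|
| $(0,0)$ | $0$ | $0$ |
| $(1,0)$ | $x_1-1$ | $-1/2$ |
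| $(0,1)$ | $x_2-1$ | $-1/2$ |
| $(1,1)$ | $x_1+x_2-1$ | $0$ |

The criterion thus detects whether the two coordinates differ. The reduction below sums this example over the edges of a graph.

### Maximum cut

Let $G$ be a simple graph with vertices $1,\dots,n$ and edge set $E$. A vector $c\in\{0,1\}^n$ splits the vertices into two classes. We write $\mathrm{cut}(c)$ for the number of edges $ij\in E$ with $c_i\ne c_j$. We rely on one external result, due to Garey, Johnson and Stockmeyer [3]. The following problem, which they call Simple Max Cut, is NP-complete.

> `MAX-CUT`: given a simple graph $G$ and an integer $k$, is there a $c\in\{0,1\}^n$ with $\mathrm{cut}(c)\ge k$?

## 3 Complexity of corner selection

### 3.1 Reduction from maximum cut

**Proposition 1 (Corner selection is NP-hard)** *Given a polynomial $f$ with rational coefficients on the box $[0,1]^n$, each of the following problems is NP-hard:*

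1. *computing $\min_{c\in\{0,1\}^n}\Phi_f(c)$, or equivalently $\max_{c\in\{0,1\}^n}-\Phi_f(c)$;*
2. *computing $\max_{c\in\{0,1\}^n}\Phi_f(c)$.*

*This remains true when $f$ is a sum of distinct monomials $x_ix_j$ with $i\neq j$, all with coefficient $+1$ in problem 1 and all with coefficient $-1$ in problem 2.*

**Proof.** Let $(G,k)$ be an instance of `MAX-CUT`, and let $\delta_i$ be the degree of vertex $i$. We build, in polynomial time,

$$f(x)=\sum_{ij\in E}x_ix_j .$$

The derivative $\partial f/\partial x_i$ is the sum of the variables of the $\delta_i$ neighbors of $i$. Hence $[a_i]=[0,\delta_i]$, and $a_i^c=-\delta_ic_i$ at every corner $c$. Since $\sum_i\delta_ic_i=\sum_{ij\in E}(c_i+c_j)$, formula (1) becomes

$$\Phi_f(c)=\sum_{ij\in E}\Big(c_ic_j-\frac{c_i+c_j}{2}\Big)=-\frac12\,\mathrm{cut}(c).\tag{2}$$

Indeed, the term of the edge $ij$ is $0$ if $c_i=c_j$ and $-\frac12$ otherwise. So $G$ has a cut of size at least $k$ iff $\min_c\Phi_f(c)\le -k/2$. This proves the claim for problem 1.

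For problem 2, take $-f$. Its interval derivatives are $[-\delta_i,0]$, so that now $a_i^c=\delta_ic_i-\delta_i$. Using $\sum_i\delta_i=2|E|$, we get

$$\Phi_{-f}(c)=-\Phi_f(c)-|E|=\frac12\,\mathrm{cut}(c)-|E|.\tag{3}$$

So $G$ has a cut of size at least $k$ iff $\max_c\Phi_{-f}(c)\ge k/2-|E|$. $\square$

### 3.2 Remarks on the hard instances

**Finding a corner.** By (2) and (3), the optimal corners are exactly the maximum cuts of $G$. Producing an optimal corner is therefore NP-hard too. Since the coefficients are $\pm1$, these problems are NP-hard in the strong sense.

**Degree two is the smallest possible.** If $f=b+\sum_iq_ix_i$ is affine, then $a_i^c=q_i(1-2c_i)$. Hence $\Phi_f(c)=b+\frac12\sum_iq_i$ for every $c$, and any corner is optimal.

**Each part of the criterion is easy on its own.** In the instances of [1], all the difficulty lies in the term $f(c)$. In ours, $f$ is monotonic on the box, so its extrema are reached at $(0,\dots,0)$ and $(1,\dots,1)$. The gradient term can be optimized one coordinate at a time. The difficulty appears only when the two are added.

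**Overestimation plays no role.** The interval $[0,\delta_i]$ is the exact range of $\partial f/\partial x_i$ on the box. Proposition 1 thus remains true if the natural extensions in Definition 1 are replaced by the exact ranges of the derivatives.

## 4 Conclusion

On the bilinear polynomial of a graph, the corner criterion of [1] is the cut function up to a factor $-\frac12$. This identity proves that corner selection is NP-hard, already in degree two.

Like Proposition 1 of [1], our statement concerns the interval gradient evaluated on the whole box. Hansen's recursive variant, whose interval coefficients depend on the corner, defines a different criterion, which neither statement addresses.
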